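# How Far Combining Experiments Can Flatten a Causal Identification Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Díaz, Tian and Bareinboim [2023] estimate any g-identifiable causal effect through a nested expression of sums, products and ratios, in which each c-factor comes from one data source. We determine how much of this nesting is necessary. We consider formulas that hold on all finite domains under positivity and treat values as unordered labels. For every causal graph and every collection of experiments, we define a graphical level $\lambda$. The least depth of nested sums is exactly $\lambda$ for the c-factor of a c-component, and is $\lambda$ or $\lambda+1$ for a general effect. The lower bound allows arbitrary functions in place of arithmetic and arbitrary aggregates in place of sums. The optimal formulas weight one experiment by factors taken from others. On $N$ variables, an experiment that is useless for identification can lower the depth from $(N-1)/2$ to one. A single c-factor can also require arbitrarily many experiments to attain its least depth.

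## 1 Introduction

Generalized identification (g-identification) asks whether a causal graph and a collection of observational and experimental distributions determine an effect $P(\mathbf y|do(\mathbf x))$ [Lee et al., 2019]. Jung et al. [2023, Thm. 1] write every such effect as a function $f$ of sequential adjustments, called g-mSBD operators. They obtain a multiply robust estimator by estimating the operators and applying $f$.

Their function $f$ may alternate many times between summation and division. Their algorithm also stops at the first experiment that identifies a given c-factor. This loses nothing for identification, since a c-factor identified by several experiments together is identified by one of them. It can, however, change the form of the answer.

**Example 1.** The *ladder* $G_n$ has covariates $W_1,\dots,W_n$, treatments $X_1,\dots,X_n$ and outcome $Y=X_{n+1}$. Its edges are $X_i\to X_j$ for $i<j$, $W_j\to X_i$ for $i\le j$, $W_j\leftrightarrow X_i$ for $i>j$, and $W_i\leftrightarrow W_j$ for $i\neq j$. For $n=2$, observational data give

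$$P(y|do(\mathbf x))=\sum_{\mathbf w}\frac{P(\mathbf w,\mathbf x,y)}{q_1q_2},\qquad q_1=P(x_1|w_1,w_2),\qquad q_2=\sum_{w_1'}\frac{P(w_1',x_1,x_2|w_2)}{P(x_1|w_1',w_2)}.$$

The second weight is itself a weighted sum, so this formula has depth two. ∎

**Example 2.** In $G_3$, suppose one trial randomizes $X_1$ and another randomizes $X_3$. Each trial identifies the effect, and we will see that each requires depth two. Together they give a formula of depth one:

$$P(y|do(\mathbf x))=\sum_{\mathbf w}\frac{P_{x_3}(\mathbf w,x_1,x_2,y)}{P_{x_3}(x_1|\mathbf w)\,P_{x_1}(x_2|w_2,w_3)}.\qquad ∎$$

Earlier work on the complexity of identification formulas concentrates on expressions derived from one distribution. Tikka and Karvanen [2017] simplify them symbolically, and Dechter et al. [2024] bound the cost of evaluating them. Closest to our question, Lodato et al. [2026] bound the nesting depth of the ID algorithm's outputs from above. Writing an effect as a recursively weighted sum goes back to Jung et al. [2020] and Bhattacharya et al. [2022], and our upper bound extends that idea across experiments. The main difficulty is the converse. It must exclude every valid formula, including those that exploit Verma constraints or identities between experiments.

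We make two contributions.

1. For all graphs and all collections of experiments, we determine the least depth of a formula in the sense of Definition 1. The answer is exact for the c-factor of a c-component and is within one for a general effect.
2. We show that using one source per c-factor can cause the largest possible increase in depth. On the ladder, we compute the depth for every collection of trials on the treatments.

### 1.1 Preliminaries

Let $G$ be an acyclic causal graph on $\mathbf V$, with $N=|\mathbf V|$. We write $G(\mathbf A)$ for an induced subgraph and $pa(\mathbf A)$ for $\mathbf A$ together with its parents. A *sink* of $\mathbf A$ is a member with no child in $\mathbf A$. The set of sinks is $\mathrm{sink}(\mathbf A)$, and $\mathrm{tail}(\mathbf A):=pa(\mathbf A)\setminus\mathrm{sink}(\mathbf A)$ is the set of vertices with a child in $\mathbf A$. The *c-components* of $\mathbf A$ are the components of the bidirected part of $G(\mathbf A)$. A set with exactly one c-component is *connected*.

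**Structural causal models (SCMs).** Exogenous variables are independent, and two observed variables may share one only if a bidirected edge joins them. In our counterexamples, each exogenous variable has at most two children.

**Experiments.** The data are the distributions $P_{\sigma(\mathbf Z)}$ for $\mathbf Z\in\mathbb Z$, in which $\mathbf Z$ is randomized. The case $\mathbf Z=\emptyset$ is observational. We write $P_{\mathbf z}=P_{\sigma(\mathbf Z)}(\cdot|\mathbf z)$. Our counterexamples use uniform randomization.

**c-factors.** Let $Q[\mathbf A]=P(\mathbf a|do(\mathbf v\setminus\mathbf a))$, with $Q[\emptyset]=1$. It depends only on the values of $pa(\mathbf A)$. Tian and Pearl [2003] showed that

$$Q[\mathbf A]=\prod_{\mathbf C\text{ c-component of }\mathbf A}Q[\mathbf C],\tag{1}$$

$$\sum_{v_V}Q[\mathbf A]=Q[\mathbf A\setminus V]\qquad\text{for }V\in\mathrm{sink}(\mathbf A).\tag{2}$$

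They also showed that, when $Q[\mathbf A]>0$, every factor in (1) is a product of ratios of marginals of $Q[\mathbf A]$.

**g-identification.** Let $\mathbf D$ consist of $\mathbf Y$ and its ancestors in $G(\mathbf V\setminus\mathbf X)$. Then

$$P(\mathbf y|do(\mathbf x))=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D].\tag{3}$$

Under positivity, the effect is g-identifiable exactly when every c-component $\mathbf C$ of $\mathbf D$ passes the following test for some $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf C$. Starting from $\mathbf V\setminus\mathbf Z$, alternately restrict to the ancestors of $\mathbf C$ and to the c-component containing $\mathbf C$. The process must end at $\mathbf C$ [Lee et al., 2019, Kivva et al., 2022].

### 1.2 Problem Statement

We keep the regularity condition of Jung et al. [2023].

**Assumption 1 (Regularity).** *Every variable has a finite domain, and every $P_{\sigma(\mathbf Z)}$ with $\mathbf Z\in\mathbb Z$ is strictly positive.*

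A *symbol*, such as $w$ or $w'$, stands for a value of a specified variable.

**Definition 1 (Formulas and depth).** Formulas are built by finitely many uses of the following rules.

1. Any marginal probability of any available $P_{\sigma(\mathbf Z)}$, evaluated at symbols, has depth $0$. So does an equality test between two symbols for the same variable.
2. For any function $\phi$, the formula $\phi(E_1,\dots,E_j)$ has the largest depth among its arguments.
3. Let a finite list of symbols range over all their values. Any function of the resulting multiset of values of $E$ is a formula whose depth exceeds that of $E$ by one.

A formula *identifies* the effect if it equals $P(\mathbf y|do(\mathbf x))$ for all finite domains, all SCMs on $G$ satisfying Assumption 1, and all values of its free symbols. The *depth of the effect* is the least depth of such a formula.

Conditional probabilities have depth zero, and g-mSBD operators have depth at most one. Rule 3 includes sums, products, maxima and quantiles over any number of indices. Functions may be discontinuous, intermediate values may lie in any set, and "undefined" counts as a value. We take bound symbols to be distinct from each other and from free symbols.

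Our goal is to find the depth of the effect from $G$ and $\mathbb Z$. Proofs are in Appendix A.

## 2 Expressing Causal Effects with Weights from Several Experiments

Equation (2) deletes a sink by summation. Equation (1) deletes a c-component by division, provided its c-factor is already available from some experiment. Algorithm 1 applies these moves in rounds.

> **Algorithm 1: LEVELS$(G,\mathbb Z)$**
>
> 1. Let $\mathcal A_0$ be the closure of $\{\mathbf V\setminus\mathbf Z:\mathbf Z\in\mathbb Z\}$ under deleting a sink.
> 2. For $s=0,1,\dots$, until the families stop growing:
>    - Let $\mathcal K_s$ be the family of c-components of members of $\mathcal A_s$.
>    - Let $\mathcal A_{s+1}$ be the closure of $\mathcal A_s$ under deleting a sink and deleting a c-component that belongs to $\mathcal K_s$.

**Definition 2 (Level).** For connected $\mathbf C$, let $\lambda(\mathbf C)=\min\{s:\mathbf C\in\mathcal K_s\}$, with $\min\emptyset=\infty$. The level $\lambda$ of the effect is the largest level of a c-component of $\mathbf D$.

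**Lemma 1 (One sum per level).** *Under Assumption 1, if $\lambda(\mathbf C)\le s$, then $Q[\mathbf C]$ has a formula of depth at most $s$ that uses only sums, products and ratios. If $Q[\mathbf C]$ is g-identifiable, then $\lambda(\mathbf C)\le(N-1)/2$, even when $\mathbb Z$ is reduced to a suitable single member.*

**Theorem 1 (Upper bound).** *Under Assumption 1, every g-identifiable effect has a formula of depth at most $\lambda+1$ that uses only sums, products and ratios. If $\mathbf D=\mathbf Y$, depth $\lambda$ suffices.*

**Example 3 (Application of Algorithm 1 to Example 2).** The trial on $X_3$ puts $\{X_1\}$ in $\mathcal K_0$, and the trial on $X_1$ puts $\{X_2\}$ there. From $\mathbf V\setminus X_3$ we may therefore delete $X_1,W_1,X_2,W_2,W_3$, in that order, within one round. Hence $\{Y\}\in\mathcal A_1$. ∎

## 3 Bounding the Depth of g-Identifiable Causal Effects from Below

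The lower bound places a nested average of reciprocals inside the causal effect, while keeping all observed probabilities polynomial. We first show that it suffices to work with equations (1) and (2).

**Definition 3 (Kernel system).** Give all variables a common finite domain $\Omega$. A *kernel system* is a family of functions $Q[\mathbf A]$ of $\mathbf v_{pa(\mathbf A)}$, for $\mathbf A\subseteq\mathbf V$, that satisfies (1), (2) and $Q[\emptyset]=1$. Its values may lie in any commutative real algebra. The *uniform* system is $Q[\mathbf A]=|\Omega|^{-|\mathbf A|}$.

**Lemma 2 (Realization).** *Fix $\Omega$ with $|\Omega|\ge2$. Every real kernel system close enough to the uniform one consists of the c-factors of an SCM on $G$ that satisfies Assumption 1.*

This is an interventional version of the full-dimensionality theorem of Evans [2018], and the proof follows his idea of perturbing the uniform distribution.

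Next, let $\mathbb T$ be the complete $k$-ary tree of height $r$. The *rank* of a node is its height, so leaves have rank $0$. Give each non-root node $\nu$ an indeterminate $\zeta_\nu$, set $\zeta_{\rm root}=0$, and define

$$u_\nu=\zeta_\nu+c_\nu,\qquad c_\nu=\begin{cases}1&\text{if $\nu$ is a leaf,}\\ \frac1k\sum_{\nu'\text{ child of }\nu}u_{\nu'}^{-1}&\text{otherwise.}\end{cases}\tag{4}$$

All $u_\nu$ equal $1$ at $\zeta=0$. An automorphism $g$ of $\mathbb T$ acts on rational functions by $\zeta_\nu\mapsto\zeta_{g\nu}$.

**Lemma 3 (Hiding).** *Let $1\le r\le\lambda$ be an integer. There is an integer $L$, depending only on $N$ and $r$, such that the following holds for every $k$. There are a finite domain $\Omega$, on which $\mathrm{Aut}(\mathbb T)$ acts, and a kernel system of rational functions of $\zeta$, with real parameters $\varepsilon,\gamma,a$, such that:*

1. *Each $\omega\in\Omega$ has a support of at most $L$ nodes, and any automorphism fixing these nodes fixes $\omega$.*
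2. *$Q[\mathbf A](g\mathbf v)=g\cdot Q[\mathbf A](\mathbf v)$ for every automorphism $g$.*
3. *For $\mathbf Z\in\mathbb Z$, each entry of $Q[\mathbf V\setminus\mathbf Z]$ is a polynomial in $\zeta$ of degree at most $L$ in the leaf variables.*
4. *The entries are jointly continuous in $(\zeta,\varepsilon,\gamma,a)$ for $\zeta$ near $0$. The parameter $a$ has no effect when $\gamma=0$, and the system is uniform when $\zeta=0$ and $\varepsilon=\gamma=0$.*
5. *For each $\mathbf x,\mathbf y$, the right side of (3) is $\Psi+\gamma(u_{\rm root}-a)\Gamma$. Here $\Psi$ and $\Gamma$ do not involve $\gamma$ or $a$, and $\Gamma|_{\zeta=0}$ is a nonzero polynomial in $\varepsilon$.*

The construction uses inclusion–exclusion over sinks, as in the parametrization of Evans and Richardson [2019]. Its additional step is to make the reference value of a sink depend on the poles of the term being extended. This forces the poles to cancel in all experiments at once.

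It remains to show that shallow formulas cannot see the root. For an integer $m\ge1$, put

$$M=m+(m+1)2^{m+1},\qquad k=(m+2)M,\qquad M_i(j)=M+j(-1)^i\binom{m+1}{i}.$$

A *typing* is a map $\tau:\mathbb T\to\{0,\dots,m+1\}$ under which each internal node of type $j$ has exactly $M_i(j)$ children of type $i$. We have $M_i(j)\ge m$. By the classical finite-difference identity,

$$\sum_{i=0}^{m+1}M_i(j)\,i^{\ell}\ \text{ does not depend on }j\qquad(0\le\ell\le m).\tag{5}$$

For an assignment $\rho$ of values to symbols, let $\mathbb U(\rho)$ consist of the root, the supports of those values, and all their ancestors.

**Lemma 4 (One rank per aggregation).** *Let $m=(p+1)L$, and let $\Omega$ satisfy part 1 of Lemma 3. Suppose each typing $\tau$ gives data distributions with $P^{\tau\circ g}_{\sigma(\mathbf Z)}(\mathbf v)=P^\tau_{\sigma(\mathbf Z)}(g\mathbf v)$. Suppose also that each probability is a fixed polynomial of degree at most $L$ in the leaf types. Then a formula with at most $p$ symbols and depth $s<r$, evaluated at $\rho$, depends on $\tau$ only through the types of the nodes of $\mathbb U(\rho)$ of rank at most $s$.*

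The lemma combines moment matching with symmetry, in the spirit of inexpressibility results for aggregate logics [Hella et al., 2001]. We now state the main result.

**Theorem 2 (Lower bound).** *Fix any $G,\mathbb Z,\mathbf X,\mathbf Y$ and any formula $E$ of depth less than $\lambda$. There is a finite common domain with the following property. For every assignment of $\mathbf x,\mathbf y$ and the other free symbols, two SCMs on $G$ satisfying Assumption 1 give the same value of $E$ and different values of $P(\mathbf y|do(\mathbf x))$.*

**Corollary 1 (Depth of g-identifiable effects).** *The depth of a g-identifiable effect is $\lambda$ or $\lambda+1$, and both cases occur. It is $\lambda$ whenever $\mathbf D=\mathbf Y$. In particular, a g-identifiable $Q[\mathbf C]$ with $\mathbf C$ connected has depth exactly $\lambda(\mathbf C)$.*

For these c-factors, no operation allowed by Definition 1 improves on marginalization, multiplication and division.

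**Corollary 2 (Limit on g-mSBD representations).** *Suppose an effect is written, for all finite domains, as one function $f$ of g-mSBD operators that uses marginalization, multiplication and division. Then $f$ has at least $\lambda-1$ nested divisions.*

## 4 Applications

For the effect $P(y|do(x_1,\dots,x_n))$ in the ladder, $\mathbf D=\{Y\}$. Corollary 1 therefore gives its depth exactly.

**Proposition 1 (Trials on treatments).** *In $G_n$, let $\mathbb Z$ be a nonempty collection of sets of treatments, and write $\lambda_i=\lambda(\{X_i\})$. With $\max\emptyset=-1$,*

$$\lambda_i=\min_{\mathbf Z\in\mathbb Z:\,X_i\notin\mathbf Z}\Big(1+\max\{\lambda_j:j<i,\ X_j\notin\mathbf Z\}\Big).\tag{6}$$

*The effect has depth $\lambda_{n+1}$.*

**Corollary 3 (Gains from combining experiments).** *The following hold for the effect in $G_n$.*

1. *Observational data require depth $n=(N-1)/2$. Adding the experiment that randomizes $\{W_1,\dots,W_n,Y\}$ lowers the depth to $1$.*
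2. *Any one trial on $t$ treatments gives depth $n-t$. All trials on at most $t$ treatments together give depth $\lfloor n/(t+1)\rfloor$.*
3. *Let $n\ge3$. Take the $n-1$ trials that randomize $\{X_n\}$ and $\{X_1,\dots,X_i\}$ for $1\le i\le n-2$. Each identifies the effect. Together they give depth $1$, while every nonempty proper subcollection requires depth at least $2$.*

The added experiment in part 1 overrides the mechanism of $Y$, so the algorithm of Jung et al. [2023] cannot use it to identify $Q[Y]$. The gap is the largest possible for a connected set. Indeed, Lemma 1 bounds the best single-source depth by $(N-1)/2$, and level zero is always attained by a single source.

## 5 Conclusions

For the formulas of Definition 1, Algorithm 1 gives the least depth of the c-factor of every g-identifiable connected set. It gives the depth of every g-identifiable effect to within one. The representation of Jung et al. [2023] can be made much shallower by letting experiments supply weights to each other. After that, no formula in this class saves more than one further level.

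## A Proofs

We use the following fact repeatedly:

$$\mathbf C\in\mathcal K_s\ \Longrightarrow\ \mathbf C\in\mathcal A_{s+1}.\tag{7}$$

To see it, take a member of $\mathcal A_s$ that has $\mathbf C$ as a c-component and delete its other c-components.

### A.1 Proof of Lemma 1 and Theorem 1

We induct on $s$. If $\mathbf A\in\mathcal A_0$, then (2) gives $Q[\mathbf A]=P_{\mathbf z}(\mathbf a)$ for some $\mathbf Z\in\mathbb Z$. Its marginals have depth zero, and hence so do the c-factors of its c-components.

Let $s\ge1$ and $\mathbf A\in\mathcal A_s$. The set $\mathbf A$ is reached from some $\mathbf V\setminus\mathbf Z$ by deleting sinks and c-components in $\mathcal K_{s-1}$. Along this sequence, we keep the current c-factor as a single sum whose summand has depth at most $s-1$. Initially there are no summation indices. Deleting a sink adds an index. Deleting a c-component divides the summand by a formula of depth at most $s-1$, after renaming symbols to avoid capture. All these c-factors are positive by Assumption 1.

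Every marginal of $Q[\mathbf A]$ is again such a sum. The c-factors of its c-components are products of ratios of these marginals, so they have depth at most $s$.

Now suppose $\mathbf C$ passes the test of Section 1.1 with $\mathbf Z$. Write the resulting sequence as $\mathbf A_0\supseteq\mathbf S_0\supseteq\mathbf A_1\supseteq\mathbf S_1\supseteq\cdots$, where the $\mathbf A_i$ are ancestor sets and the $\mathbf S_i$ are c-components. By (7), $\mathbf A_i\in\mathcal A_i$ and $\mathbf S_i\in\mathcal K_i$, using $\mathbf Z$ alone. Let $s$ be the first index with $\mathbf S_s=\mathbf C$. All $2s$ inclusions from $\mathbf A_0$ to $\mathbf A_s$ are strict, since an equality would stall the process. Thus $N\ge2s+1$.

Theorem 1 follows from (1) and (3). The outer sum is absent when $\mathbf D=\mathbf Y$. □

### A.2 Proof of Lemma 2

Let $q=|\Omega|$. For connected $\mathbf C$, let $\mathcal H_{\mathbf C}$ be the space of real functions of $\mathbf v_{pa(\mathbf C)}$ that sum to zero over each sink of $\mathbf C$. The *head* of $Q[\mathbf C]$ is

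$$\prod_{V\in\mathrm{sink}(\mathbf C)}(I-\mathrm{avg}_{v_V})\,Q[\mathbf C]\in\mathcal H_{\mathbf C}.$$

By (2), the head differs from $Q[\mathbf C]$ by terms determined by smaller sets. Hence the heads determine a kernel system. Those of the uniform system vanish. It therefore suffices to realize every sufficiently small family of heads.

Take $h_{\mathbf C}\in\mathcal H_{\mathbf C}$ with $|h_{\mathbf C}|<1$. For each connected $\mathbf C$, fix a bidirected spanning tree and one distinguished vertex. On each edge of that tree, place a uniform sign and a uniform *guess* in $\Omega^{pa(\mathbf C)}$. A singleton $\mathbf C$ receives a private guess. All these exogenous variables are independent.

For $V\in\mathbf C$, let $t_{\mathbf C,V}=0$ unless all the guesses for $\mathbf C$ at $V$ equal a common $\xi$. In that case, let

$$t_{\mathbf C,V}=(\text{product of the signs for }\mathbf C\text{ at }V)\,\Big(\mathbb 1[v_V=\xi_V]-\frac1q\Big)\prod_{U\to V}\mathbb 1[v_U=\xi_U],$$

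with an extra factor $h_{\mathbf C}(\xi)$ if $V$ is distinguished. Given its parents and these exogenous variables, let $V$ take the value $v_V$ with probability

$$\frac1q\Big(1+2^{-N}\sum_{\mathbf C\ni V}t_{\mathbf C,V}\Big).$$

These probabilities sum to one and are at least $1/(2q)$. So we have an SCM on $G$ satisfying Assumption 1.

The product of the $t_{\mathbf C,V}$ over a nonempty proper subset of $\mathbf C$ has mean zero, because some sign occurs exactly once. In the product over all of $\mathbf C$, the signs cancel and all guesses must agree. The parent indicators force $\xi=\mathbf v$ on $\mathrm{tail}(\mathbf C)$, so each non-sink contributes $1-1/q$. Summing over the sink coordinates of $\xi$ then returns $h_{\mathbf C}(\mathbf v)$. Hence, for constants $\kappa_{\mathbf C}>0$,

$$Q[\mathbf A]=q^{-|\mathbf A|}\sum_{\mathcal F}\prod_{\mathbf C\in\mathcal F}\kappa_{\mathbf C}h_{\mathbf C},$$

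where $\mathcal F$ ranges over families of disjoint connected subsets of $\mathbf A$, including the empty family.

The map from $(h_{\mathbf C})$ to the heads is polynomial and sends zero to zero. Order the connected sets by size. The derivative at zero is then block triangular, with positive multiples of the identity on its diagonal. The inverse function theorem completes the proof. □

### A.3 Proof of Lemma 3

Fix a c-component $\mathbf S$ of $\mathbf D$ with $\lambda(\mathbf S)\ge r$.

**Step 1: Rings, degrees and poles.** For $-1\le s\le r-1$, let $R_s$ be the real algebra generated by all the $\zeta_\nu$ and by the $u_\nu^{-1}$ of rank at most $s$. Thus $R_{-1}=\mathbb R[\zeta]$ and $u_{\rm root}\in R_{r-1}$. All these functions are regular at $\zeta=0$.

Call a monomial in the generators *normal* if no node contributes both $\zeta_\nu$ and $u_\nu^{-1}$. The rewriting rule

$$\zeta_\nu u_\nu^{-1}=1-c_\nu u_\nu^{-1}\tag{8}$$

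lowers the number of $\zeta$-factors. So $R_s$ is spanned by the normal monomials in its generators.

Normal monomials are also linearly independent. Order the nodes with children before parents. The variable $\zeta_\nu$ of the last node occurs only in that node's factor. The functions $\zeta_\nu^j$ for $j\ge0$ and $(\zeta_\nu+c_\nu)^{-j}$ for $j\ge1$ are independent over the field of the other variables. Induction on the nodes finishes the argument.

For $-1\le i\le r-1$, let $\deg_i$ of a monomial count its factors $u_\nu^{-1}$ of rank $i$ and its factors $\zeta_\nu$ of rank $i+1$. Let $\deg_if$ be the maximum over the normal form of $f$. Rule (8) increases no $\deg_i$. Hence $\deg_i(ff')\le\deg_if+\deg_if'$.

Fix $0\le s<r$. Let $B$ be the algebra generated by the $\zeta_\nu$ of ranks other than $s$ and the $u_\nu^{-1}$ of ranks below $s$. Then $R_s$ is the Laurent polynomial ring over $B$ in the $u_\nu$ of rank $s$, and $R_{s-1}$ is its polynomial subring. For $\nu$ of rank $s$, let $\mathrm{ord}_\nu f$ be the least exponent of $u_\nu$ in $f$, with $\mathrm{ord}_\nu0=\infty$. Orders add under multiplication. Moreover, $f\in R_{s-1}$ exactly when all its orders are nonnegative.

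Define $\pi_\nu$ on $R_s$, linearly over $B$ and the other Laurent variables, by

$$\pi_\nu u_\nu^{j}=0\quad(j\ge0),\qquad\pi_\nu u_\nu^{-j}=u_\nu^{-j}-1\quad(j\ge1).$$

These are commuting projections. For a set $\Lambda$ of nodes of rank $s$, put

$$\Pi_\Lambda=\prod_{\nu\in\Lambda}\pi_\nu\prod_{\nu\notin\Lambda}(I-\pi_\nu),$$

with both products over nodes of rank $s$. The following properties hold.

- **(P1)** The $\Pi_\Lambda$ are projections that sum to $I$, and the product of two distinct ones is zero.
- **(P2)** No $\Pi_\Lambda$ raises a degree. If $\Pi_\Lambda f\ne0$, then $|\Lambda|\le\deg_sf$. Also, $\mathrm{ord}_\nu f\ge-\deg_sf$.
- **(P3)** No $\Pi_\Lambda$ lowers an order. If $\nu\notin\Lambda$, then $\mathrm{ord}_\nu\Pi_\Lambda f\ge0$.
- **(P4)** If $\Lambda\neq\emptyset$, then $\Pi_\Lambda f$ vanishes at $\zeta=0$, and $\Pi_\Lambda R_{s-1}=0$.

For (P2), observe that $\pi_\nu$ kills a normal monomial without $u_\nu^{-1}$ and sends $u_\nu^{-j}f$ to $u_\nu^{-j}f-f$ otherwise. For (P3), if $\mathrm{ord}_\nu f\ge0$, then $\pi_\nu f=0$. If $\mathrm{ord}_\nu f<0$, then $\pi_\nu f$ has the same order and $(I-\pi_\nu)f$ has nonnegative order. Orders at other nodes cannot fall, by linearity. Properties (P1) and (P4) follow from the definition.

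**Step 2: The domain.** Put $H=N^{N+1}$ and $e_{r-1}=1$. Going downward, define

$$L_s=Ne_s,\qquad e_{s-1}=HL_s^2,$$

ending with $L_{-1}$. None of these numbers depends on $k$.

A value $\omega\in\Omega$ consists of a bit in $\{\pm1\}$ and $N$ *slots*, numbered $0,\dots,N-1$. Slot $h$ is a set containing at most $N^hL_s$ tree nodes of each rank $s<r$, and at most $N^h$ *markers* from $\{1,\dots,H+1\}$. Automorphisms move the nodes and fix the bit and the markers. The support of $\omega$ is the set of nodes in its slots. Part 1 of the lemma holds with

$$L=L_{-1}+N^N\sum_{s=0}^{r-1}L_s.$$

For connected $\mathbf C$, the values on $\mathrm{tail}(\mathbf C)$ together contain at most $HL_s$ nodes of rank $s$ and at most $H$ markers. Let $\Lambda$ be a set of at most $L_s$ nodes of one rank $s$. Define the *reference value* $\mathrm{ref}_{\mathbf C}(\mathbf v,\Lambda)\in\Omega$ as follows.

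- Its bit is $+1$.
- Slot $0$ holds $\Lambda$ and the least marker that appears in no value on $\mathrm{tail}(\mathbf C)$.
- Slot $h+1$ is the union of the slots numbered $h$ of the values on $\mathrm{tail}(\mathbf C)$.

The reference value depends on $\mathbf v$ only through $\mathrm{tail}(\mathbf C)$.

**Step 3: The kernels.** For each $U\in\mathbf D\setminus\mathbf Y$, choose a child $\mathrm{next}(U)\in\mathbf D$. Write $b_V$ for the bit of $v_V$, and define

$$\chi_V=b_V\prod_{U:\,\mathrm{next}(U)=V}b_U,\qquad\chi=\prod_{V\in\mathbf S}\chi_V,\qquad Q^\circ[\mathbf A]=|\Omega|^{-|\mathbf A|}\prod_{V\in\mathbf A\cap(\mathbf D\setminus\mathbf S)}(1+\varepsilon\chi_V).$$

Then $Q^\circ$ is a real kernel system. The function $\chi$ depends only on $pa(\mathbf S)$. It sums to zero over each sink of $\mathbf S$, because the bit of a sink occurs in it exactly once.

We define $Q$ by induction on set size, using (1) for disconnected sets. Let $\mathbf C$ be connected.

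- If $\lambda(\mathbf C)=s<r$, use the rank-$s$ projections $\Pi_\Lambda$ with $|\Lambda|\le L_s$. Let $w_{\mathbf C}(\mathbf v)=\prod_\nu u_\nu^{L_s}$, where $\nu$ ranges over the rank-$s$ nodes appearing in the values on $\mathrm{tail}(\mathbf C)$.
- If $\lambda(\mathbf C)\ge r$, use only $\Lambda=\emptyset$, with $\Pi_\emptyset=I$ and $w_{\mathbf C}=1$.

Below, $\mathbf B$ ranges over the nonempty subsets of $\mathrm{sink}(\mathbf C)$. Let $I_{\mathbf B,\Lambda}$ indicate that every vertex of $\mathbf B$ has the value $\mathrm{ref}_{\mathbf C}(\mathbf v,\Lambda)$. Set

$$h_{\mathbf C}=Q^\circ[\mathbf C]-\sum_{\mathbf B}(-1)^{|\mathbf B|+1}I_{\mathbf B,\emptyset}\,Q^\circ[\mathbf C\setminus\mathbf B],$$

$$Q[\mathbf C]=\sum_\Lambda\sum_{\mathbf B}(-1)^{|\mathbf B|+1}I_{\mathbf B,\Lambda}\,\Pi_\Lambda Q[\mathbf C\setminus\mathbf B]+w_{\mathbf C}h_{\mathbf C}+\mathbb 1[\mathbf C=\mathbf S]\,\gamma(u_{\rm root}-a)\chi.\tag{9}$$

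We prove the following statements together, by induction on set size. They apply to each entry.

- **(a)** $Q[\mathbf A]\in R_{r-1}$, and $\deg_iQ[\mathbf A]\le|\mathbf A|e_i$ for all $i$.
- **(b)** If $\lambda(\mathbf C)=s<r$, then $Q[\mathbf C]\in R_s$.
- **(c)** Equation (2) holds.
- **(d)** If $\mathbf A\in\mathcal A_s$ and $s\le r$, then $Q[\mathbf A]\in R_{s-1}$.

First, (9) is well defined. If $\lambda(\mathbf C)=s<r$, then (7) gives $\mathbf C\setminus\mathbf B\in\mathcal A_{s+1}$. By (d) for this smaller set, $Q[\mathbf C\setminus\mathbf B]\in R_s$, so the projections apply. By (a) and (P2), those with $|\Lambda|>L_s$ would give zero. Since $w_{\mathbf C}\in R_{s-1}$ and $\mathbf C\ne\mathbf S$, this also proves (b).

For (a), the projections raise no degree. The factor $w_{\mathbf C}$ has $\deg_{s-1}\le HL_s^2=e_{s-1}$, and its other degrees are zero. The factor $u_{\rm root}$ has $\deg_{r-1}=1$, and its other degrees are zero. Disconnected sets follow by subadditivity.

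For (c), fix $V\in\mathrm{sink}(\mathbf C)$ and $\Lambda$, and sum over $v_V$. For nonempty $\mathbf B\not\ni V$, the terms indexed by $\mathbf B$ and $\mathbf B\cup\{V\}$ both become $I_{\mathbf B,\Lambda}\Pi_\Lambda Q[\mathbf C\setminus\mathbf B\setminus V]$, with opposite signs. Only $\mathbf B=\{V\}$ survives, and it gives $\Pi_\Lambda Q[\mathbf C\setminus V]$. Summing over $\Lambda$ gives $Q[\mathbf C\setminus V]$.

The same cancellation shows that $h_{\mathbf C}$ sums to zero over $v_V$. Since $w_{\mathbf C}$ does not depend on $v_V$, the last two terms of (9) contribute nothing. For disconnected $\mathbf A$, a sink occurs in only one factor of (1), so (c) holds there too.

**Step 4: Cancellation of poles.** We prove (d). The cases $s=r$ and $\mathbf A=\emptyset$ are immediate, so let $s<r$ and $\mathbf A\ne\emptyset$. Every c-component of $\mathbf A$ has level at most $s$.

Suppose some c-component $\mathbf C$ has level below $s$. Then $Q[\mathbf C]\in R_{s-1}$ by (b), and $\mathbf A\setminus\mathbf C\in\mathcal A_s$. Induction gives (d).

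We may therefore assume that all c-components have level $s$. Fix a node $\nu$ of rank $s$. For each c-component $\mathbf C$, fix a set $\Lambda_{\mathbf C}$ of at most $L_s$ nodes of rank $s$. By (P1) and (P2), it suffices to show that

$$F(\mathbf v)=\prod_{\mathbf C}\Pi_{\Lambda_{\mathbf C}}Q[\mathbf C](\mathbf v)$$

has $\mathrm{ord}_\nu F(\mathbf v)\ge0$ for every $\mathbf v$.

Call $V\in\mathrm{sink}(\mathbf C)$ *tagged* if $v_V=\mathrm{ref}_{\mathbf C}(\mathbf v,\Lambda_{\mathbf C})$. By (9), (P1) and (P4),

$$\text{if $\mathbf C$ has no tagged vertex, its factor in $F$ is }\ \mathbb 1[\Lambda_{\mathbf C}=\emptyset]\,w_{\mathbf C}h_{\mathbf C}.\tag{10}$$

We use an inner induction on the number of tagged vertices that are sinks of the whole set $\mathbf A$.

*Case 1: some sink $V$ of $\mathbf A$ is tagged.* Let $\mathbf C$ be its c-component. No reference value and no other factor of $F$ depends on $v_V$. By (c),

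$$\sum_{v_V}F=\Pi_{\Lambda_{\mathbf C}}Q[\mathbf C\setminus V]\prod_{\mathbf C'\ne\mathbf C}\Pi_{\Lambda_{\mathbf C'}}Q[\mathbf C'].$$

By (P3), this has order at least $\mathrm{ord}_\nu Q[\mathbf A\setminus V]$. That order is nonnegative by the outer induction, since $\mathbf A\setminus V\in\mathcal A_s$. Every other term of the sum has one fewer tagged sink of $\mathbf A$, so it has nonnegative order by the inner induction. Subtracting those terms proves the claim for $F(\mathbf v)$.

*Case 2: no sink of $\mathbf A$ is tagged.* Suppose $\mathrm{ord}_\nu F(\mathbf v)<0$. Then every factor is nonzero, and (P3) gives a c-component $\mathbf C_0$ with $\nu\in\Lambda_{\mathbf C_0}$. By (10), $\mathbf C_0$ has a tagged vertex $V_0$. Its slot $0$ contains $\nu$.

Suppose $i<N$ and we have a tagged vertex $V_i$ with $\nu$ in slot $i$. Since $V_i$ is not a sink of $\mathbf A$, it lies in $\mathrm{tail}(\mathbf C_{i+1})$ for some c-component $\mathbf C_{i+1}$. Thus $u_\nu^{L_s}$ divides $w_{\mathbf C_{i+1}}$.

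If $\mathbf C_{i+1}$ had no tagged vertex, its factor would have order at least $L_s$, by (10). The other factors have total order at least $-Ne_s=-L_s$, by (a) and (P2). This contradicts $\mathrm{ord}_\nu F<0$. So $\mathbf C_{i+1}$ has a tagged vertex $V_{i+1}$. For every $h<N-1$, its slot $h+1$ contains slot $h$ of $V_i$.

We obtain tagged vertices $V_0,\dots,V_N$. Two coincide, say $V_i=V_j$ with $i<j$, and then $\mathbf C_i=\mathbf C_j$. The marker in slot $0$ of $V_i$ appears in slot $j-1-i$ of $V_{j-1}$. But $V_{j-1}\in\mathrm{tail}(\mathbf C_i)$, and that marker was chosen to appear in no value on $\mathrm{tail}(\mathbf C_i)$. This contradiction proves (d).

**Step 5: The remaining properties.** Automorphisms commute with the definitions of the reference values, the projections and $w_{\mathbf C}$. They preserve $Q^\circ$, $\chi$ and $u_{\rm root}$. Induction in (9) gives part 2.

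Part 3 follows from (d) with $s=0$ and (a) with $i=-1$.

For part 4, the entries are regular at $\zeta=0$ and polynomial in the parameters, and $a$ enters only through $\gamma a$. At $\zeta=0$ and $\gamma=0$ we have $w_{\mathbf C}=1$. Then (P1), (P4) and induction reduce (9) to $Q=Q^\circ$, which is uniform when $\varepsilon=0$.

For part 5, write $Q[\mathbf D]=Q[\mathbf S]\,Q[\mathbf D\setminus\mathbf S]$. The kernel of a set that does not contain $\mathbf S$ is free of $\gamma$ and $a$. So (3) has the stated form, with

$$\Gamma=\sum_{\mathbf d\setminus\mathbf y}\chi\,Q[\mathbf D\setminus\mathbf S].$$

At $\zeta=0$, the coefficient of $\varepsilon^{|\mathbf D\setminus\mathbf S|}$ in $\Gamma$ is a positive multiple of $\sum_{\mathbf d\setminus\mathbf y}\prod_{V\in\mathbf D}\chi_V$. In this product, each bit of $\mathbf D\setminus\mathbf Y$ occurs twice and each bit of $\mathbf Y$ occurs once. The summand is therefore a constant sign, and the coefficient is nonzero. □

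### A.4 Proof of Lemma 4

Automorphisms permute $\Omega$. Induction on formulas therefore gives $E^{\tau\circ g}(\rho)=E^\tau(g\rho)$. Let $g$ be uniform among the automorphisms that fix $\mathbb U=\mathbb U(\rho)$ pointwise. These fix $\rho$, so replacing $\tau$ by the random typing $\tau\circ g$ leaves the value at $\rho$ unchanged.

This random typing can be generated from the root downward. Given the types at higher ranks, the children of a node that lie outside $\mathbb U$ receive a uniformly random arrangement of that node's unused child types. The arrangements are independent across parents.

Let $\mathbb U'\supseteq\mathbb U$ be closed under ancestors, with at most $m$ nodes of each rank. We need two averaging facts.

**(i)** *Consider a polynomial of degree at most $m$ in the rank-$s$ types on $\mathbb U'$, with coefficients determined by lower-rank types on $\mathbb U$. Its mean depends only on the types of rank at most $s$ on $\mathbb U$.*

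Condition on the higher ranks and expand into monomials. The mean of a monomial factors over parents. Each factor is a symmetric polynomial of degree at most $m$ in that parent's unused child types. By Newton's identities, it is determined by their first $m$ power sums. By (5), each power sum is a constant minus the contribution of the children in $\mathbb U$. This proves (i).

**(ii)** *For $s\ge1$, the same conclusion holds for any function of the types of rank below $s$ on $\mathbb U'$.*

Average out ranks $0,1,\dots,s-1$ in that order, each time conditioning on the higher ranks. The conditional probability of a type assignment on $\mathbb U'\setminus\mathbb U$ at one rank is a product of at most $m$ factors

$$\frac{M_i(j)-\#\{\text{siblings already assigned type }i\}}{k-\#\{\text{siblings already assigned}\}},$$

where $j$ is the parent's type and siblings in $\mathbb U$ count as assigned. Each factor is affine in $j$. Rank-$s$ types enter only in the last step. The result is thus a polynomial of the kind in (i), which proves (ii).

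We now induct on the formula, with $\rho$ assigning all symbols in scope. The set $\mathbb U(\rho)$ has at most $pL$ nodes of each rank.

A marginal probability is a polynomial of degree at most $L$ in the leaf types, and it equals its own mean. Apply (i) with $s=0$ to each monomial, adding its leaves and their ancestors to $\mathbb U$. Equality tests do not depend on $\tau$, and Rule 2 preserves the claim.

Finally, consider an aggregate of a formula $E'$ of depth at most $s-1$. The multiplicity of a value $c$ in the aggregated multiset is

$$\sum_{\rho'\text{ extending }\rho}\mathbb 1[E'^{\tau}(\rho')=c].$$

It is invariant under $g$, so it equals its own mean. By induction, each indicator is a function of the types of rank below $s$ on $\mathbb U(\rho')$. By (ii), every multiplicity depends only on the types of rank at most $s$ on $\mathbb U$. The same then holds for any function of the multiset. □

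### A.5 Proof of Theorem 2

Let $r$ be one more than the depth of $E$, so that $1\le r\le\lambda$. Let $p$ count the symbols of $E$ together with $\mathbf x,\mathbf y$. Take $L$ from Lemma 3, set $m=(p+1)L$, and choose $M$ and $k$ as in Section 3. These choices are not circular, because $L$ does not depend on $k$. Lemma 3 now supplies $\Omega$ and $Q$. Fix an assignment $\rho$ of $\mathbf x,\mathbf y$ and the other free symbols.

For a typing $\tau$ and $\eta>0$, set $\zeta_\nu=\eta\tau(\nu)$ at leaves and $\zeta_\nu=0$ elsewhere. By (4), a node of rank $s$ has $u_\nu=\alpha_s+\beta_s\tau(\nu)$. Here $\alpha_0=1$, $\beta_0=\eta$, and

$$\alpha_{s+1}=\frac Mk\sum_{i=0}^{m+1}\frac1{\alpha_s+\beta_si},\qquad\beta_{s+1}=\frac1k\sum_{i=0}^{m+1}\frac{(-1)^i\binom{m+1}i}{\alpha_s+\beta_si}=\frac{(m+1)!\,\beta_s^{m+1}}{k\prod_{i=0}^{m+1}(\alpha_s+\beta_si)}.$$

All these numbers are positive. In particular, $\beta_r\ne0$.

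Choose $\varepsilon$ small, with $\Gamma|_{\zeta=0}\ne0$, so that the system at $\zeta=0$ and $\gamma=0$ lies in the interior of the neighborhood in Lemma 2. Next choose $\eta$ so small that, for every typing, $\Gamma\neq0$ and the system at $\gamma=0$ remains in that interior. Put $a=\alpha_r$. For all sufficiently small $\gamma$, Lemma 2 gives an SCM for every typing. Its data distributions are

$$P^\tau_{\sigma(\mathbf Z)}=|\Omega|^{-|\mathbf Z|}\,Q[\mathbf V\setminus\mathbf Z].$$

They satisfy the hypotheses of Lemma 4, by parts 2 and 3 of Lemma 3.

Since $M_0(j)\ge m$, there are typings $\tau_0$ and $\tau_1$, with root types $0$ and $1$, that give type $0$ to all other nodes of $\mathbb U(\rho)$. By Lemma 4, $E$ has the same value in the two SCMs. By part 5 of Lemma 3, their effects differ by

$$\Psi(\tau_1)-\Psi(\tau_0)+\gamma\,\beta_r\,\Gamma(\tau_1).$$

This is an affine function of $\gamma$ with nonzero slope. Choose a small $\gamma$ at which it does not vanish. □

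### A.6 Proof of Proposition 1 and Corollary 3

Fix $\mathbf Z\not\ni X_i$. From $\mathbf V\setminus\mathbf Z$, delete the $X_j$ with $j>i$ as sinks, in decreasing order. Then, for $j=1,\dots,i-1$, delete $X_j$ if present and afterwards delete $W_j$. At those moments, $\{X_j\}$ is a c-component and $W_j$ is a sink. At the end, $\{X_i\}$ is a c-component. This proves "$\le$" in (6).

Conversely, suppose $\{X_i\}$ is a c-component of a member of $\mathcal A_s$ reached from $\mathbf V\setminus\mathbf Z$. Take $j<i$ with $X_j\notin\mathbf Z$. The vertex $W_j$ must have been deleted. It was deleted as a sink, since its c-component contains $X_i$. So its child $X_j$ was deleted earlier.

Since $X_j\to X_i$, the vertex $X_j$ was deleted as part of a c-component. At that time $W_j$ was present, so every remaining covariate lay in the c-component of $X_i$. The deleted c-component was therefore $\{X_j\}$, and $\lambda_j\le s-1$. This proves "$\ge$". The depth equals $\lambda_{n+1}$ by Theorems 1 and 2.

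We turn to Corollary 3. With one trial, (6) gives the non-randomized treatments levels $0,1,2,\dots$ in order. The depth is thus $n-|\mathbf Z|$. With all trials on at most $t$ treatments, induction in (6) gives $\lambda_i=\lfloor(i-1)/(t+1)\rfloor$. This proves part 2 and the observational claim in part 1.

Randomizing $\{W_1,\dots,W_n,Y\}$ puts every treatment singleton in $\mathcal K_0$. Deleting $X_1,W_1,\dots,X_n,W_n$ from $\mathbf V$ then gives $\lambda(\{Y\})\le1$. The only member of $\mathcal A_0$ that contains $Y$ is $\mathbf V$, so the level is not zero. This proves part 1.

For part 3, we have $\lambda_1=\dots=\lambda_{n-1}=0$, so the trial on $\{X_n\}$ gives $\lambda_{n+1}\le1$. No trial randomizes all of $X_1,\dots,X_{n-1}$. Hence $\lambda_n\ge1$ and $\lambda_{n+1}\ge1$ in every subcollection. Depth one therefore requires the trial on $\{X_n\}$, together with $\lambda_{i+1}=0$ for each $1\le i\le n-2$. That equality requires the trial on $\{X_1,\dots,X_i\}$. □

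### A.7 Proof of Corollaries 1 and 2

The bounds in Corollary 1 are Theorems 1 and 2. A c-factor $Q[\mathbf C]$ is the case $\mathbf Y=\mathbf C$ and $\mathbf X=\mathbf V\setminus\mathbf C$.

To see that $\lambda+1$ occurs, take observational data on the graph $W\to X\to Y$, $W\to Y$, where $\lambda=0$. Every positive distribution arises on this graph, and the effect is $\sum_wP(w)P(y|x,w)$. The same expression gives the effect in $G_1$. A formula of depth zero would therefore also identify the effect in $G_1$, contradicting Proposition 1.

For Corollary 2, we show that an expression with at most $t$ nested divisions is a single sum whose summand has depth at most $t$. A g-mSBD operator is a sum of products of conditional probabilities, so it has this form with $t=0$. Products and marginalizations preserve the form, after renaming indices. A ratio of two such sums has depth at most $t+1$, so it is a valid summand for $t+1$. Thus an $f$ with $t$ nested divisions has depth at most $t+1$. Theorem 2 gives $t+1\ge\lambda$. □

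## B Discussion

**Scope of the lower bound.** Theorem 2 concerns one exact formula valid on all finite domains. Its domains are large, and its two effects may be very close. It gives no lower bound on sample complexity, or for formulas tailored to one fixed domain. Definition 1 also does not include, as basic operations, arithmetic on numerical codes of values or the solution of systems whose size grows with the domain.

**Remaining questions.** We have not characterized which general effects have depth $\lambda$ and which have depth $\lambda+1$. Algorithm 1 may also inspect exponentially many vertex sets, and we have not determined whether $\lambda$ can be computed in polynomial time.
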